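# Error Surfaces of Support Vector Machines with Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

Keerthi and Lin determined how a support vector machine (SVM) with the Gaussian kernel behaves when the penalty parameter $C$ and the kernel width $\sigma$ approach the border of the hyperparameter plane. This paper asks which laws hold in the interior, and shows that there are none. Every continuous function from a compact part of the plane to $[0,1]$ is, to any uniform accuracy, the error surface of a Gaussian SVM. This holds simultaneously for the generalization, training and leave-one-out errors, on random samples from a noise-free problem with a single input variable. We also give a fixed noise-free problem on which the two-step search of Keerthi and Lin has error close to $1/2$ for all large samples.

## 1 Introduction

Let $H_\sigma$ be the reproducing kernel Hilbert space of the Gaussian kernel $K_\sigma(x,z)=\exp(-\|x-z\|^2/(2\sigma^2))$. From examples $(x_i,y_i)$, $i=1,\ldots,l$, with $y_i=\pm1$, the SVM computes a function $f=w+b$ by solving

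$$\min_{w\in H_\sigma,\ b\in\mathbb R}\quad \frac12\|w\|^2+C\sum_{i=1}^l\bigl(1-y_if(x_i)\bigr)_+ , \tag{1.1}$$

and classifies by the sign of $f$. When $b$ is not unique, our statements hold for every optimal $b$. The generalization error of this classifier is a function of $(C,\sigma)$. So are its usual estimates, the leave-one-out (loo) error and the $k$-fold cross validation error. We call such functions *error surfaces*.

Keerthi and Lin (2003) described these surfaces for extreme values of $C$ and $\sigma$. They found zones of underfitting and overfitting, and proved that the classifier approaches a linear SVM along the lines $C=\tilde C\sigma^2$. Lippert and Rifkin (2006) later obtained polynomial limits along other lines. From the border behavior, Keerthi and Lin drew a picture with a single "good region", and based a fast search on it. Empirical studies support this picture and report nearly unimodal surfaces (Huang and Li 2023).

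Is any part of the picture forced at finite values of the hyperparameters? In other words, which functions of $(C,\sigma)$ can be error surfaces? Our results are as follows.

- On a compact set of hyperparameters, **every** continuous function with values in $[0,1]$ is a uniform limit of error surfaces (Theorem 1). In particular, the good region can have any number of components and holes.
- This is not caused by high dimension, label noise or the variance of cross validation. The inputs are real numbers, the Bayes error is zero, and the generalization, training and loo errors all follow the prescribed function.
- A search that sees only rounded error values on an $r\times r$ grid needs of the order of $r^2$ trials in the worst case. The two-step search, which also consults the linear SVM, is not consistent (Theorem 2).

The closest earlier results show that tuning problems can be complicated. Gärtner, Jaggi and Maria (2012) construct linear SVMs, in growing dimension, whose path in the regularization parameter has exponentially many pieces. Stephenson et al. (2021) show that the loo loss of ridge regression can have several local minima. Chen et al. (2021) prescribe the pattern of rises and falls in the risk of linear regression as features are added. Bolte et al. (2024) prove universality theorems for bilevel programs, but they are free to design the inner objective. Here the learning method and the dimension are fixed, and the values of the error are prescribed as a function of both hyperparameters. We know of no earlier result of this kind for SVMs.

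Section 2 constructs the learning problems, and Section 3 treats model selection. Technical proofs are collected in the appendix.

## 2 Prescribing the Error Surface

All inputs are real numbers from now on. The following objects are fixed during the construction.

**Assumption 1** *$E:(0,\infty)^2\to[0,1]$ is continuous, $\Omega=[C_1,C_2]\times[\sigma_1,\sigma_2]$ is a nondegenerate rectangle in $(0,\infty)^2$, and $J$ is a positive integer.*

We will approximate $E$ on $\Omega$ with accuracy $5/J$. In $H_\sigma$, the functionals $w(z)$ and $w'(z)$ are represented by $K_\sigma(x,z)$ and $\sigma^{-2}(x-z)K_\sigma(x,z)$. Differentiating the kernel gives the standard bounds

$$|w(z)|\le\|w\|,\qquad |w'(z)|\le\|w\|/\sigma,\qquad |w''(z)|\le\sqrt3\,\|w\|/\sigma^2. \tag{2.1}$$

**Lemma 1** *Let $z_1,\ldots,z_m$ be distinct, and let $q_i$ be real polynomials of degree less than $n_i$, not all zero. Then $\sum_i q_i(x)K_\sigma(x,z_i)$ has at most $\sum_i n_i-1$ real zeros, counted with multiplicity.*

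**Proof.** After multiplication by $e^{x^2/(2\sigma^2)}$, the function is a sum of polynomials times the distinct exponentials $e^{z_ix/\sigma^2}$. For such sums the bound is a classical consequence of Rolle's theorem (Pólya and Szegő 1976, Part V). □

In particular, values and first derivatives at finitely many distinct points are linearly independent functionals. Their Gram matrix is positive definite and continuous in $\sigma$. Hence the minimum norm interpolants and projections used below have coefficients that are continuous in $\sigma$.

The construction has four steps. We first reduce (1.1) to a problem about the zeros and slopes of a function. We then arrange for one zero to move with $C$. As it moves, this zero switches small forces on and off, and these produce a prescribed slope at the origin. Finally, the sign of that slope decides the classification of almost all examples.

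<u>Step 1. A reduced problem</u>

On a very short interval the SVM function is nearly affine. This is a local form of the linear limit of Keerthi and Lin, and it motivates the following definitions.

A *pair* $(t,a)$, with $t\ne0$ and $a>0$, stands for a positive example at $t$ and a negative example at $-t$, each of weight $a$. The affine function with intercept $\beta$ and slope $s$ has loss $a[(c-\beta)_++(c+\beta)_+]$ on this pair, where $c=1-st$. The minimum over $\beta$ is $2ac_+$, attained exactly when $|\beta|\le|c|$.

A *cluster* is a finite nonempty set of pairs. Its total loss $\ell(\beta,s)$ therefore satisfies

$$L(s):=\min_\beta\ell(\beta,s)=2\sum_{(t,a)}a(1-st)_+,\quad\text{attained exactly when } |\beta|\le\min_{(t,a)}|1-st|. \tag{2.2}$$

A *module* consists of one or more clusters placed at sites $z_p$, and of *singles*, which are negative examples of weights $a_i>0$ at sites $u_i$. The sites are distinct and finite in number. The *reduced problem* of the module is

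$$\begin{aligned}\min_{F\in H_\sigma}\quad&\frac12\|F\|^2+C\sum_pL_p\bigl(F'(z_p)\bigr)+C\sum_i a_i\bigl(F(u_i)\bigr)_+\\ \text{subject to}\quad&F(z_p)=0\ \text{ for all }p.\end{aligned} \tag{2.3}$$

It is strongly convex and so has a unique solution.

Suppose that modules $1,\ldots,J$ are given. For small $\tau>0$, we lay out module $j$ on the line as follows.

- A pair $(t,a)$ at site $z_p$ gives the two *locations* $j/\tau+z_p\pm\tau t$, with labels $\pm1$ and *nominal count* $a/\tau^2$ each.
- A single gives the location $j/\tau+u_i$, with label $-1$ and nominal count $a_i/\tau$.

We also lay out a *copy* of module $j$, with offset $(J+j)/\tau$ in place of $j/\tau$ and with all labels reversed.

Consider training sets and hyperparameters $(C_\tau,\sigma_\tau)$ indexed by a sequence $\tau\to0$. We call the sequence *admissible with limit $(C,\sigma)$* if:

1. every example lies within $\tau^2$ of a location and carries its label;
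2. at every location, $C_\tau\cdot(\text{number of examples})/(\text{nominal count})\to C$;
3. $\sigma_\tau\to\sigma$.

**Lemma 2** *Let $f_\tau$ solve (1.1) along an admissible sequence with limit $(C,\sigma)$, and let $F_j$ solve (2.3) for module $j$. There is a subsequence along which, for every cluster $p$ of every module $j$,*

$$f_\tau(j/\tau+z_p+\tau t)\to\beta+st\quad\text{uniformly for bounded }t,$$

*where $s=F_j'(z_p)$ and $\beta$ minimizes $\ell_p(\cdot,s)$. The same statement holds for $-f_\tau$ on the copy.*

The proof is in Appendix A.1. It remains to design the modules. Each will have five clusters, at the sites $0,\pm1,\pm2$.

<u>Step 2. A zero that records $C$</u>

Let $Y\subset H_\sigma$ consist of the functions that vanish at $0,\pm1,\pm2$, and let $Z=\{F\in Y: F'(1)=F'(-1)=0\}$. We use three functions, all depending on $\sigma$:

- $U$ is the element of $Y$ of least norm with $U'(1)=1$ and $U'(-1)=-1$;
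- $V\in Z$ represents the functional $F'(2)-F'(-2)$ on $Z$;
- $g_\sigma\in Z$ represents the functional $F'(0)$ on $Z$.

Reflection is an isometry of $H_\sigma$, so $U$ and $V$ are even and $g_\sigma$ is odd. Also $U\perp Z$ and $V'(2)=\|V\|^2/2>0$. By compactness we can fix $\lambda>0$ so large that

$$F_0=U+C\lambda V \tag{2.4}$$

satisfies $F_0'(2)>0$ for all $(C,\sigma)\in\Omega$.

Both $V$ and $F_0$ have the form in Lemma 1, with a constant at the site $0$ and polynomials of degree at most one at the other four sites. Each therefore has at most eight zeros. The function $V$ has double zeros at $0,\pm1$ and zeros at $\pm2$. Hence it does not vanish on $(1,2)$.

The function $F_0$ has a double zero at $0$ and zeros at $\pm1,\pm2$. Since $F_0'(1)$ and $F_0'(2)$ are both positive, it has a further zero $\zeta\in(1,2)$, and also the zero $-\zeta$. This makes eight, so

$$F_0>0\ \text{ on }(1,\zeta),\qquad F_0<0\ \text{ on }(\zeta,2). \tag{2.5}$$

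By (2.5), $\zeta=\zeta(C,\sigma)$ is continuous. Moreover, $C=-U(\zeta)/(\lambda V(\zeta))$ can be recovered from $(\zeta,\sigma)$. Thus $(C,\sigma)\mapsto(\zeta,\sigma)$ is a homeomorphism of $\Omega$ onto a compact subset of $(1,2)\times[\sigma_1,\sigma_2]$. By the Tietze extension theorem, there is a continuous function $\hat E$ on $[1,2]\times[\sigma_1,\sigma_2]$ with

$$E(C,\sigma)=\hat E(\zeta(C,\sigma),\sigma)\quad\text{on }\Omega.$$

<u>Step 3. Prescribing the slope at the origin</u>

By (2.5), a light single at a site $u$ with $1<|u|<2$ has positive loss only when $|u|<\zeta$. We will see that it then changes the slope at the origin by a multiple of $g_\sigma(u)$. The next lemma, proved in Appendix A.2, shows that a few neighboring singles can produce any dependence on $\sigma$.

**Lemma 3** *For every nonempty open interval $I$, the functions $\sigma\mapsto g_\sigma(u)$, $u\in I$, span a dense subspace of the continuous functions on $[\sigma_1,\sigma_2]$.*

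We have no control while $\zeta$ passes through such a group of singles. We therefore give different modules disjoint groups. This use of staggered gaps is borrowed from the superposition theorem of Kolmogorov (1957).

Choose $h>0$ such that $\hat E$ changes by at most $1/(2J)$ when its first argument changes by at most $h$. For each $j\le J$, choose open intervals $I_{j1}<\cdots<I_{jM}$ in $(1,2)$, with right endpoints $r_{jm}$, such that:

- all $JM$ intervals are disjoint;
- $r_{j1}<\min_\Omega\zeta$;
- consecutive terms of $r_{j1},\ldots,r_{jM},2$ differ by at most $h$.

Let $\Omega_j$ be the compact set of all $(C,\sigma)\in\Omega$ with $\zeta\notin\bigcup_mI_{jm}$. Every point of $\Omega$ belongs to all but at most one of the sets $\Omega_j$.

Fix $j$. Put $\varphi_0=0$ and $\varphi_m(\sigma)=j/J-\hat E(r_{jm},\sigma)$. By Lemma 3, we can approximate $\varphi_m-\varphi_{m-1}$ within $1/(2JM)$ by a finite sum $-\sum_i c_ig_\sigma(u_i)$ with $|u_i|\in I_{jm}$. Since $g_\sigma$ is odd, we can choose the signs of the $u_i$ so that all $c_i>0$. Collect these terms for $m=1,\ldots,M$, and define

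$$S_j(C,\sigma)=-\sum_{i:\,|u_i|<\zeta}c_i\,g_\sigma(u_i).$$

On $\Omega_j$, this sum contains exactly the terms from $I_{j1},\ldots,I_{jm}$, where $m$ is the last index with $r_{jm}\le\zeta$. The approximations telescope, and $\zeta-r_{jm}\le h$. Hence

$$|S_j-(j/J-E)|\le1/J\quad\text{on }\Omega_j. \tag{2.6}$$

Module $j$ now receives the following parts, with positive constants $\eta,t_0,A$ to be chosen:

- a single of weight $\eta c_i$ at each $u_i$;
- at the site $1$, the pairs $(1,A)$ and $(-1/2,A)$, so that $L(s)=3A+A|s-1|$ for $s\ge-2$;
- at the site $2$, the pair $(t_0,\lambda/(2t_0))$, so that $L(s)=\lambda/t_0-\lambda s$ for $s\le1/t_0$;
- at the sites $-1$ and $-2$, the same clusters with every $t$ negated, which have losses $L(-s)$.

For the moment we keep the constraint $F(0)=0$ but put no loss at the site $0$. We can then solve (2.3) exactly for $(C,\sigma)\in\Omega_j$. Define

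$$\Psi(F)=\frac12\|F\|^2-C\lambda\bigl(F'(2)-F'(-2)\bigr)+C\eta\sum_{|u_i|<\zeta}c_iF(u_i).$$

The minimizer of $\Psi$ on $U+Z$ is $F^*=F_0+\Delta$, where $\Delta\in Z$ represents the functional $-C\eta\sum_{|u_i|<\zeta}c_iF(u_i)$ on $Z$. In particular, $\|\Delta\|\le C_2\eta\sum_ic_i$. We choose the constants in order, each one valid for all $j$ and all points of $\Omega_j$.

1. The numbers $|F_0(u_i)|$ are bounded away from zero on $\Omega_j$. Take $\eta$ so small that $F^*(u_i)$ has the sign of $F_0(u_i)$ for every $i$.
2. Take $t_0$ so small that $|F^{*\prime}(\pm2)|<1/t_0$.
3. The derivative of $\Psi$ at $F^*$ vanishes on $Z$. On $Y$ it therefore has the form $F\mapsto\mu_+F'(1)+\mu_-F'(-1)$, and the multipliers $\mu_\pm$ are uniformly bounded. Take $A$ with $C_1A\ge|\mu_\pm|$.

By the third choice and convexity, $F^*$ minimizes

$$\Psi(F)+CA\bigl(|F'(1)-1|+|F'(-1)+1|\bigr)$$

over $Y$. By (2.5) and the first two choices, this function agrees near $F^*$ with the objective of (2.3), up to an additive constant. So $F^*$ is a local, and hence the global, solution of (2.3). Since $F_0$ is even,

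$$F^{*\prime}(0)=\Delta'(0)=\langle\Delta,g_\sigma\rangle=C\eta\,S_j(C,\sigma). \tag{2.7}$$

<u>Step 4. From slopes to errors</u>

Put $s_0=C_1\eta/(2J)$. At the site $0$ of every module we place the same cluster. It has one *main pair* $(\delta,N)$, and auxiliary pairs $(t,a)$ for all $t\in(\mathbb Z+\frac14)\delta$ with $|t|\le1/s_0+\delta$.

The auxiliary pairs will have total weight at most $1$. We first take $N$ so large that, under this condition, the main pairs carry at least a fraction $1-1/J$ of the weight of all pairs. We then take $\delta$, and after it $a$, so small that the condition holds and the loss $L$ of this cluster has Lipschitz constant at most

$$\kappa:=2N\delta+2a\sum|t|\le s_0\sigma_1^2/C_2 .$$

Let $F_j$ solve (2.3) for the completed module, at a point of $\Omega_j$, and let $d=|F_j'(0)-F^{*\prime}(0)|$. Adding the strong convexity inequalities at the two minimizers gives $\|F_j-F^*\|^2\le C\kappa d$. With (2.1), this yields

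$$d\le C\kappa/\sigma^2\le s_0. \tag{2.8}$$

Call module $j$ *right* at $(C,\sigma)$ if $(C,\sigma)\in\Omega_j$ and $j\ge JE(C,\sigma)+2$. Call it *wrong* if $(C,\sigma)\in\Omega_j$ and $j\le JE(C,\sigma)-2$. By (2.6)–(2.8), the slope $s=F_j'(0)$ satisfies $s\ge s_0$ for a right module and $s\le-s_0$ for a wrong one.

In both cases some auxiliary $t$ lies within $\delta/2$ of $1/s$. By (2.2), every optimal intercept then has $|\beta|\le|s|\delta/2$. So $\beta\pm s\delta$ is nonzero and has the sign of $\pm s$. Applying Lemma 2 to arbitrary subsequences gives the following conclusion.

> **(∗)** Along any admissible sequence with limit $(C,\sigma)\in\Omega$, the SVM is eventually correct at all points within $\tau^2$ of the main locations of every right module and its copy. It is eventually incorrect at all such points of every wrong module and its copy.

Counting indices, at every point of $\Omega$,

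$$\text{at least }JE-4\text{ modules are wrong, and at least }J(1-E)-4\text{ are right.} \tag{2.9}$$

The main locations hold almost all the examples, so the error is close to $E$. Admissibility survives random sampling and the removal of an example. This leads to the main theorem, whose proof is completed in Appendix A.3.

**Theorem 1** *Let $E:(0,\infty)^2\to[0,1]$ be continuous, let $D\subset(0,\infty)^2$ be compact, and let $\epsilon>0$ and $k\ge2$. For every large $l$ there is a distribution $P_l$ on $\mathbb R\times\{1,-1\}$, with an input density, equally likely classes and Bayes error zero, that has the following property. With probability tending to $1$ as $l\to\infty$, a sample of $l$ independent examples from $P_l$ satisfies, simultaneously for all $(C,\sigma)\in D$:*

1. *the generalization error, the training error and the loo error are all within $\epsilon$ of $E(C,\sigma)$;*
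2. *the $k$-fold cross validation error is within $\epsilon$ of $E((1-1/k)C,\sigma)$.*

**Remark 2.1** With probability tending to $1$, the inputs are distinct and the class sizes are large and differ by more than one. The results of Keerthi and Lin therefore apply to these very training sets. Those results describe limits for a fixed training set, and Theorem 1 shows that they impose nothing on a compact set chosen in advance.

**Remark 2.2** The theorem holds in every dimension, since the data can be placed on a line. The support of $P_l$ is long compared with the kernel widths in $D$. Rescaling the inputs to $[0,1]$ translates the surface along the $\log\sigma^2$ axis.

**Remark 2.3** The distributions depend on $l$, and we give no bound on how large $l$ must be. The theorem is compatible with the regular surfaces seen in practice. It shows that an explanation of that regularity must use properties of the data beyond low dimension and absence of noise.

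## 3 Consequences for Model Selection

Take any compact set in $D$ and any neighborhood of it. Let $E$ be $0$ on the set and $1$ outside the neighborhood. Theorem 1 gives a problem on which the SVM is almost always correct for hyperparameters in the set, and almost always incorrect for hyperparameters in $D$ outside the neighborhood. In this sense the good region can have any shape.

Next, fix an $r\times r$ grid, and suppose that errors are read to the nearest percent. Taking $\epsilon<0.005$ shows that every $r\times r$ table of percentages is the loo table of some training set. The same holds for $k$-fold cross validation, and for any other fixed precision.

In particular, the $r^2$ tables with one entry $0$ and all others $50$ all occur. Consider a method, possibly randomized, that sees the data only through the table, inspects $q$ entries and then names a grid point. If the position of the $0$ is uniformly random, the method names it with probability at most $(q+1)/r^2$. The same bound therefore holds for at least one of these training sets.

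The procedure of Keerthi and Lin is not of this type, because it also uses the linear SVM. Its two steps are:

1. Choose $\tilde C>0$ to minimize the estimated error of the linear SVM.
2. Choose the best Gaussian SVM on the line $C=\tilde C\sigma^2$.

Comparing the solution of (1.1) with $f=0$ gives $\|w\|^2\le2lC$. By (2.1), every function on this line therefore satisfies

$$|f'(x)|\le\sqrt{2l\tilde C}\qquad\text{for all }x\text{ and all }\sigma. \tag{3.1}$$

If the first step selects $\tilde C$ of order $1/l$, no choice of $\sigma$ can resolve fine detail. This can happen for a distribution that does not depend on $l$.

**Theorem 2** *Let $0<p<1/8$ and $\delta=p/100$. Let $P$ give the labeled points*

$$(0,+1),\quad(\delta,-1),\quad(3,+1),\quad(4,-1)$$

*the probabilities $1/2$, $1/2-2p$, $p$ and $p$. Let step 1 use the loo error, or $k$-fold cross validation with fixed $k$. With probability tending to $1$ as $l\to\infty$, for every minimizer $\tilde C$ and every $\sigma>0$, the Gaussian SVM with $C=\tilde C\sigma^2$ has generalization error at least $1/2-2p$. In contrast, any fixed $(C,\sigma)$ gives error zero with probability tending to $1$.*

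The proof is in Appendix A.4.

**Remark 3.1** Theorem 2 concerns an unrestricted first step. The experiments of Keerthi and Lin use a fixed range for $\tilde C$, which for large $l$ excludes these minimizers. That protection depends on the scale of the data. Multiplying the inputs by $\rho$ multiplies the minimizers by $\rho^{-2}$ and leaves the errors available on the selected line unchanged.

## A Appendix

### A.1 Proof of Lemma 2

This is a standard variational convergence argument. The indices $p$ and $i$ run over the clusters and singles of all modules and copies, and $\bar z_p,\bar u_i$ denote their sites including the offsets. A cluster in a copy has loss $\ell(-\beta,-s)$, where $\ell$ is the loss of the original.

Write $f_\tau=w+b$ and define

$$W=\tau w,\quad B=\tau b,\quad\beta_p=f_\tau(\bar z_p),\quad s_p=W'(\bar z_p),\quad v_i=\tau f_\tau(\bar u_i).$$

Let $O_\tau$ be $\tau^2$ times the objective of (1.1). Its value at $f=0$ is bounded, so $O_\tau(f_\tau)$ and $\|W\|$ are bounded. By (2.1), the $s_p$ are bounded, and

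$$f_\tau(\bar z_p+\tau t)=\beta_p+s_pt+O(\tau),\qquad\tau f_\tau(x)=v_i+O(\tau^2), \tag{A.1}$$

uniformly for bounded $t$ and for $|x-\bar u_i|\le\tau^2$.

Every cluster contains both labels, so the bound on $O_\tau(f_\tau)$ also bounds $\beta_p$. Then $B=\tau\beta_p-W(\bar z_p)$ and the $v_i$ are bounded. Pass to a subsequence on which $(\beta,s,v,B)$ converges, and use the same letters for the limit.

Let $m_\tau$ be the vector with entries $W(\bar z_p)$, $W'(\bar z_p)$ and $W(\bar u_i)$. It converges to the vector $m=m(s,v,B)$ with corresponding entries $-B$, $s_p$ and $v_i-B$. The Gram matrix $G_\tau$ of these functionals converges to a positive definite matrix $G$. This limit is block diagonal, with one block for each module or copy, because the offsets move apart. Since $\|W\|^2\ge m_\tau^TG_\tau^{-1}m_\tau$, admissibility and (A.1) give

$$\liminf O_\tau(f_\tau)\ge O(\beta,s,v,B):=\frac12m^TG^{-1}m+C\sum_p\ell_p(\beta_p,s_p)+C\sum_ia_i(-y_iv_i)_+ .$$

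Conversely, take any $(\hat\beta,\hat s,\hat v,\hat B)$. Let $\hat W$ be the function of least norm with

$$\hat W(\bar z_p)=\tau\hat\beta_p-\hat B,\qquad\hat W'(\bar z_p)=\hat s_p,\qquad\hat W(\bar u_i)=\hat v_i-\hat B.$$

Its squared norm converges to $\hat m^TG^{-1}\hat m$, where $\hat m=m(\hat s,\hat v,\hat B)$. Thus (A.1) applies to $\hat f=(\hat W+\hat B)/\tau$, and $O_\tau(\hat f)\to O(\hat\beta,\hat s,\hat v,\hat B)$. As $O_\tau(f_\tau)\le O_\tau(\hat f)$, the point $(\beta,s,v,B)$ minimizes $O$. In particular, $\beta_p$ minimizes $\ell_p(\cdot,s_p)$.

The function $\min_\beta O$ is strictly convex in $(s,v,B)$, since the linear map $m$ is injective. It is unchanged if we exchange every module with its copy and negate all variables. Its unique minimizer is fixed by this operation. Hence $B=0$, and the slopes of each copy are the negatives of those of the original.

With $B=0$, the function splits into one term for each module or copy. The term of module $j$ is (2.3), written in terms of the values and derivatives of $F$ at the sites. Therefore $s_p=F_j'(z_p)$, and (A.1) completes the proof. □

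### A.2 Proof of Lemma 3

Put $\gamma=1/\sigma^2$, which ranges over an interval $[\gamma_1,\gamma_2]$ with $\gamma_1>0$. The function $g_\sigma$ is $\gamma xe^{-\gamma x^2/2}$ minus its projection on $Z^\perp$. Hence

$$g_\sigma(x)=c(\gamma)e^{-\gamma(x-2)^2/2}+\sum_{z=-2}^{1}\bigl(c_z(\gamma)+d_z(\gamma)x\bigr)e^{-\gamma(x-z)^2/2}, \tag{A.2}$$

with continuous coefficients. Here $d_0=\gamma$ and $d_{-2}=0$, and $c_{-2}=-c$ because $g_\sigma$ is odd.

The coefficient $c(\gamma)$ never vanishes. Otherwise only the sites $-1,0,1$ would appear in (A.2), and Lemma 1 would allow at most five zeros. But $g_\sigma\in Z$ has zeros at $0,\pm2$ and double zeros at $\pm1$, seven in all.

By the Hahn–Banach and Riesz theorems, it suffices to show that a finite signed measure $\mu$ on $[\gamma_1,\gamma_2]$ is zero if

$$\int g_\sigma(x)\,d\mu(\gamma)=0\quad\text{for all }x\in I. \tag{A.3}$$

The integral is an entire function of $x$, so (A.3) holds for all complex $x$. We introduce a large exponential weight, in the manner of Carleman's method for unique continuation. Take

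$$x=2+\sqrt{2p},\qquad p=p_0+i\xi,\quad p_0>0,\quad\xi\in\mathbb R,$$

with the principal square root. Then $\operatorname{Re}\sqrt{2p}\ge\sqrt{|p|}$, and

$$(x-z)^2/2=p+(2-z)\sqrt{2p}+(2-z)^2/2 .$$

Let $d\nu=c(\gamma)e^{-\gamma p_0}d\mu$, and let $\|\nu\|$ be its total variation. The first term of (A.2) contributes the Fourier transform $\hat\nu(\xi)=\int e^{-i\gamma\xi}d\nu$ to (A.3). In all the other terms $2-z\ge1$, and the ratios $c_z/c$ and $d_z/c$ are bounded. So there is a constant $A_0$, independent of $p_0$ and $\xi$, with

$$|\hat\nu(\xi)|\le A_0\bigl(1+\sqrt{|p|}\bigr)e^{-\gamma_1\sqrt{|p|}}\,\|\nu\|.$$

Write the integral of the right side over $\xi$ as $\theta(p_0)\|\nu\|$. The number $\theta(p_0)$ is finite, and it tends to $0$ as $p_0\to\infty$ by dominated convergence. By Fourier inversion, $\nu$ has a density bounded by $\theta(p_0)\|\nu\|/(2\pi)$. Therefore

$$\|\nu\|\le\frac{\gamma_2-\gamma_1}{2\pi}\,\theta(p_0)\,\|\nu\| .$$

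For large $p_0$ this forces $\nu=0$, and hence $\mu=0$. □

### A.3 Proof of Theorem 1

Take $J>5/\epsilon$. Take a rectangle $\Omega$ containing $D$ and its image under $(C,\sigma)\mapsto((1-1/k)C,\sigma)$, and build the modules of Section 2. Let $T$ be twice the total weight of the pairs in all modules and copies, and put $\tau=\sqrt{T/l}$. The nominal counts then sum to $l(1+O(\tau))$.

To draw from $P_l$, choose a location with probability proportional to its nominal count. Give the example the label of that location, and an input uniformly distributed within $\tau^2$ of it. In each of our clusters the positions $\pm t$ are all distinct. For large $l$ the intervals are therefore disjoint, and the Bayes error is zero. The copies make the two classes equally likely.

The number of locations is fixed, and every expected count is at least a constant times $1/\tau$. By Chebyshev's inequality, the following event has probability tending to $1$: at every location, the count in the sample is within a factor $1\pm\tau^{1/4}$ of the nominal count, and the count in each fold is within that factor of $1/k$ times the nominal count.

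We claim that, for all large $l$, every sample in this event satisfies the theorem. Suppose that part 1 fails. Then there are such samples with $l\to\infty$, and points $(C_l,\sigma_l)\to(C,\sigma)$ in $D$, at which one of the three errors differs from $E(C_l,\sigma_l)$ by more than $\epsilon$.

These samples form an admissible sequence with limit $(C,\sigma)$. This remains true if an arbitrary example is removed from each. Since the removed examples are arbitrary, (∗) eventually holds for the full classifier and for all $l$ loo classifiers at once.

The main locations have asymptotically equal shares of the probability and of the sample, and their total share is at least $1-1/J-o(1)$. By (2.9), each of the three errors is within $5/J+o(1)$ of $E(C,\sigma)$. Since $E$ is continuous and $5/J<\epsilon$, this is a contradiction.

For part 2, the training sets obtained by removing one fold are admissible with limit $((1-1/k)C,\sigma)$, and the same argument applies. □

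### A.4 Proof of Theorem 2

With probability tending to $1$, the proportions $\pi_0,\pi_\delta,\pi_3,\pi_4$ of the four points are within $p/1000$ of their probabilities, both in the full sample and in every training set used in step 1. We work on this event. The training sets of step 1 all have size $m=(\theta+o(1))l$, where $\theta=1$ or $\theta=1-1/k$.

For either kernel, every SVM solution satisfies

$$f(0)\ge1. \tag{A.4}$$

Otherwise a small increase of $b$ would lower the loss, because $\pi_0>\pi_\delta+\pi_4$.

Consider the linear SVM, with $f(x)=b-ux$, and suppose that $b>1$. If $f(\delta)>-1$, a small decrease of $b$ lowers the loss, because $\pi_\delta>\pi_3$. If $f(\delta)\le-1$, then $u\ge2/\delta$ and $f(3)\le-4/\delta$. The mean loss is then at least $4\pi_3/\delta>1$, which is worse than for $f=0$. Hence $b=1$, and $u$ minimizes

$$\frac12u^2+m\tilde C\bigl[\pi_\delta(2-\delta u)_++\pi_3(3u)_++\pi_4(2-4u)_+\bigr].$$

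The bracket decreases for $u<0$ and increases for $u>1/2$. In between it has slope $-c$, where $c=4\pi_4-3\pi_3+\delta\pi_\delta\in[0.99p,1.02p]$. So

$$u=\min(m\tilde Cc,\ 1/2).$$

Thus the point $0$ is always classified correctly, and the point $\delta$ never is. Let $l$ be large. For $\tilde C=0.29/(p\theta l)$, every training set of step 1 gives $1/4<u<1/3$, so the points $3$ and $4$ are both classified correctly. For $\tilde C>1/(pl)$, every such training set gives $u>1/3$, so the point $3$ is misclassified. Therefore minimizers exist, and all of them satisfy $l\tilde C\le1/p$.

By (3.1) and (A.4), every Gaussian SVM on the selected line has

$$f(\delta)\ge1-\delta\sqrt{2/p}>0 .$$

It misclassifies the point $\delta$, which has probability $1/2-2p$.

Finally, fix $(C,\sigma)$. Some $w_0\in H_\sigma$ interpolates the four labels, so the optimal value of (1.1) is at most $\|w_0\|^2/2$ for every $l$. Misclassifying one of the four points costs at least $Clp/2$, which exceeds this bound for large $l$. □
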